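\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal rates in goodness-of-fit testing for volatility\\ in McKean--Vlasov models}
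\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $N$ independent McKean--Vlasov diffusions with time step $\Delta_n$ and study the squared $L^2$-distance $L$ between their squared volatility and a linear parametric family. Heidari and Podolskij proved a central limit theorem for an estimator of $L$ when $N\Delta_n^2\to0$. We construct an estimator for which, under the same model assumptions, $N\Delta_n^4\log^2(1/\Delta_n)\to0$ suffices, and we show that the exponent $4$ is optimal. The normal limit degenerates under the null hypothesis. There our statistic converges at rate $N$ to a weighted sum of chi-square variables, whose quantiles we estimate consistently. The resulting test detects misspecifications at any distance of larger order than $N^{-1/2}$, in place of $N^{-1/4}$. For coefficients of parabolic smoothness $2m\geq4$ we obtain the separation rate $N^{-1/2}+\Delta_n^m$, with a matching lower bound and no relation between $N$ and $\Delta_n$.

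\medskip\noindent
\textit{Keywords:} Degenerate limit, goodness-of-fit testing, high-frequency data, McKean--Vlasov diffusions, minimax rates, Richardson extrapolation.

\medskip\noindent
\textit{AMS subject classifications:} 62G10, 62E20, 62C20, 60H10.
\end{abstract}

\tableofcontents

\section{Introduction}

McKean--Vlasov equations describe a typical member of a large population whose dynamics respond to the distribution of that population. They are used in physics, economics and finance, where the volatility is usually given a parametric form. Checking this form against data raises a particular difficulty: the hypothesised volatility is a function of the population law, which is itself unknown.

For a single classical diffusion, specification tests for the volatility were developed in \cite{DPV06,DP08}, and detection rates are studied in \cite{Bull,BR26}. For discretely observed particle systems, the diffusion coefficient is estimated parametrically in \cite{AHPP} and nonparametrically in \cite{APP26}. Recent tests for such systems concern the drift \cite{PW26} and the presence of common noise \cite{LL26}. The work closest to ours is that of Heidari and Podolskij \cite{HP}. To our knowledge it contains the only available result on the following problem.

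Consider independent particles
\begin{equation}\label{model}
dX^i_t=b(X^i_t,\mu_t)\,dt+a(X^i_t,\mu_t)\,dW^i_t,\qquad \mu_t=\mathrm{Law}(X^i_t),\qquad i=1,\dots,N,
\end{equation}
where the Brownian motions $W^i$ and the initial values $X_0^i\sim\mu_0$ are independent and generate the filtration $(\F_t)$. The triple $(a,b,\mu_0)$ is unknown. The data are
\[
X^i_{j\Delta_n},\qquad i=1,\dots,N,\quad j=0,\dots,n,\qquad \Delta_n=T/n,
\]
with $T$ fixed and $N,n\to\infty$. For known functions $a_1,\dots,a_d$, the aim is to estimate
\begin{equation}\label{defL}
L:=\min_{\lambda\in\R^d}\int_0^T\!\!\int_\R\Big(a^2(x,\mu_t)-\sum_{k=1}^d\lambda_ka_k^2(x,\mu_t)\Big)^2\mu_t(dx)\,dt
\end{equation}
and to test $H_0:L=0$ against $H_1:L>0$. The main result of \cite{HP} is the convergence $\sqrt N(\wh S^N-L)\to\mathcal N(0,\tau^2)$ for a statistic $\wh S^N$ built from power variations, under the condition $N\Delta_n^2\to0$. The local alternatives treated there lie at distance $\sqrt L\asymp N^{-1/4}$.

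We introduce a new statistic $\wh L$ and improve this result in three respects.
\begin{enumerate}
\item Under the model assumptions of \cite{HP}, the central limit theorem holds as soon as $N\Delta_n^4\log^2n\to0$. No estimator is uniformly $\sqrt N$-consistent if $N\Delta_n^4\to\infty$. Thus about $N^{1/4}$ observations per particle are needed, rather than $N^{1/2}$.
\item The variance $\tau^2$ vanishes under $H_0$, so the normal limit cannot calibrate a test. We find the null limit of $N\wh L$ and estimate its quantiles.
\item When $N\Delta_n^2\to0$, the test is uniformly consistent against bounded misspecifications with $\sqrt L\gg N^{-1/2}$. For smoother coefficients we obtain the separation rate in every regime of $N$ and $n$. Lower bounds show that these rates cannot be improved in general.
\end{enumerate}

Several ingredients are classical. Extrapolation of squared increments is due to Stanton \cite{Stanton}; see \cite{FZ} for arbitrary order. Estimating a quadratic functional by multiplying two nearly independent pilot estimates follows \cite{BR88,NR18}, and the use of consecutive time windows for this purpose resembles bipower variation \cite{BNS}. Second-order limits for functionals whose first derivative vanishes under the null appear in \cite{LCV}, and multiplier calibration of quadratic forms in \cite{DM}. The main difficulty here is that second-order extrapolation ordinarily uses four spatial derivatives, whereas \cite{HP} assumes two. We recover the missing regularity from the smoothing effect of the diffusion.

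Section~\ref{sec:ass} lists the assumptions and Section~\ref{sec:stat} defines the statistic. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\subsubsection*{Notation}
The constants $C,q$ may change from line to line and never depend on $N$ or $n$. We set $\varpi(x)=1+|x|$ and write $f\preceq\delta$ if $|f|\le C\delta\varpi^q$. The space of probability measures on $\R$ with finite second moment is $\mathcal P_2$, the Wasserstein distances are $\cW_p$, and $\mu(f)=\int f\,d\mu$. For a function $f$ on $\R\times\mathcal P_2$ we write $f_t(x)=f(x,\mu_t)$, and primes denote derivatives in $x$. The subscript $k$ is reserved for the functions spanning the null model. We put
\[
c=a^2,\qquad c_k=a_k^2,\qquad \bc=(c_1,\dots,c_d)^\top .
\]
Finally, $\ip\cdot\cdot$ and $\|\cdot\|$ are the scalar product and norm of $\mathbb H=L^2([0,T]\times\R,\mu_t(dx)dt)$.

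\section{Assumptions}\label{sec:ass}

Assumptions \ref{A1}--\ref{A3} are in force throughout.

\begin{assumption}\label{A1}
For every $p\ge1$ we have $\mu_0(\varpi^p)\le C_p$.
\end{assumption}

\begin{assumption}\label{A2}
Each $f\in\{b,a,a_1,\dots,a_d\}$ is twice continuously differentiable in $x$, with
\[
|f(0,\delta_0)|+|\partial_{xx}f(x,\mu)|\le C,\qquad |f(x,\mu)-f(y,\nu)|\le C\big(|x-y|+\cW_2(\mu,\nu)\big).
\]
Both $|a|$ and the smallest eigenvalue of $\Lambda=(\ip{c_k}{c_{k'}})_{k,k'\le d}$ are bounded below by $1/C$.
\end{assumption}

\begin{assumption}\label{A3}
Each $f\in\{a,a_1,\dots,a_d\}$ has a continuous linear functional derivative, that is, a continuous function $\partial_\mu f$ on $\R^2\times\mathcal P_2$ with
\[
f(x,\nu)-f(x,\mu)=\int_0^1(\nu-\mu)\big(\partial_\mu f(x,\cdot,\theta\nu+(1-\theta)\mu)\big)\,d\theta .
\]
It is twice differentiable in its second argument $y$, and
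\[
|\partial_y\partial_\mu f|+|\partial_{yy}\partial_\mu f|\le C,\qquad
|\partial_y\partial_\mu f(x,y,\mu)-\partial_y\partial_\mu f(x,y,\nu)|\le C\cW_1(\mu,\nu).
\]
\end{assumption}

These are the conditions of \cite{HP}, including the invertibility of $\Lambda$ used there, except that $\mu_0$ need not have a density and $\partial_\mu f$ need not be jointly Lipschitz. The next assumption is optional. It depends on an integer $m\geq1$ and \emph{imposes nothing when $m=1$}.

\begin{assumption}\label{A4}
If $m\ge2$, then for $f\in\{b,c,c_1,\dots,c_d\}$ the map $(t,x)\mapsto f_t(x)$ has continuous derivatives $\partial_t^i\partial_x^jf_t\preceq1$ for all $2i+j\le2m$.
\end{assumption}

For given $a_1,\dots,a_d$, let $\cM_m$ be the set of models $(a,b,\mu_0)$ satisfying Assumptions \ref{A1}--\ref{A4} with a given choice of constants. A statement holds \emph{uniformly over $\cM_m$} if it holds along every sequence of models in $\cM_m$.

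\begin{remark}
Suppose that all coefficients have the form $f(x,\mu(\psi))$, where $f$ and $\psi$ have bounded derivatives of all positive orders. Then Assumption~\ref{A3} holds, and so does Assumption~\ref{A4} for every $m$. Indeed, let $\phi$ be smooth with derivatives of polynomial growth. By It\^o's formula, the time derivative of $\E[\phi(X_t,\mu_t(\psi))]$ is a polynomial in expressions of the same type. Hence $t\mapsto\mu_t(\psi)$ is smooth. \qed
\end{remark}

\section{A test statistic for parametric volatility hypotheses}\label{sec:stat}

Let $\lambda_*=\Lambda^{-1}\ip c\bc$ be the minimiser in \eqref{defL}, and let $\Pi$ be the projection of $\mathbb H$ onto the orthogonal complement of $c_1,\dots,c_d$. Then
\[
r:=c-\lambda_*^\top\bc=\Pi c,\qquad L=\|r\|^2 .
\]
We estimate the residual $r$ twice and multiply the two estimates. Fix an integer $M\ge2$. The choice $M=2$ suffices in the setting of \cite{HP}.

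\paragraph{Local estimates.} The numbers $\gamma_l=(-1)^{l-1}\binom Ml$ satisfy
\begin{equation}\label{rich}
\sum_{l=1}^M\gamma_l\,p(l)=p(0)\qquad\text{for all polynomials $p$ of degree less than $M$.}
\end{equation}
For a grid point $s$, define two estimates of $c_s(X^i_s)$ by
\[
Y^i_s=\sum_{l=1}^M\gamma_l\frac{(X^i_{s+l\Delta_n}-X^i_s)^2}{l\Delta_n},\qquad
\bar Y^i_s=\sum_{l=1}^M\gamma_l\,Y^i_{s+lM\Delta_n}.
\]
They use disjoint sets of increments inside $[s,s+\ell\Delta_n]$, where $\ell=M(M+1)$.

\paragraph{Integration in time.} For an integer $K\ge(M+1)\ell$, let $\mathcal J_K=\{0,\ell,2\ell,\dots\}\cap[0,K-\ell]$. Let $h_K$ be the unique polynomial of degree less than $M$ such that
\[
\frac\ell K\sum_{j\in\mathcal J_K}h_K(j/K)\,p(j/K)=\int_0^1p(u)\,du\qquad\text{whenever }\deg p<M.
\]
The Gram matrix of this linear system converges to that of Lebesgue measure, so $h_K\to1$ uniformly on $[0,1]$. Fix $K_0\ge(M+1)\ell$ such that $1/2\le h_K\le2$ on $[0,1]$ for all $K\ge K_0$.

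Split $[0,T]$ into blocks $[u,u+K\Delta_n]$ with $K_0\le K\le2K_0$. Such a block carries the \emph{nodes} $s=u+j\Delta_n$, $j\in\mathcal J_K$, with weights $w_s=\ell\Delta_nh_K(j/K)\asymp\Delta_n$. This rule integrates polynomials of degree less than $M$ exactly on each block, and the windows $[s,s+\ell\Delta_n]$ of different nodes do not overlap. For arrays indexed by particles and nodes, put
\[
\ip UV_N=\frac1N\sum_sw_s\sum_{i=1}^NU^i_sV^i_s,\qquad \|U\|_N^2=\ip UU_N .
\]
A function $f_t(x)$ is identified with the array $f_s(X^i_s)$.

\paragraph{Smoothing in space.} Divide $\R$ into cells $[j\sqrt{\Delta_n},(j+1)\sqrt{\Delta_n})$, $j\in\mathbb Z$. Let $\sP_s$ be the orthogonal projection of $\R^N$ onto the space of vectors $(f(X^i_s))_{i\le N}$, where $f$ is a polynomial of degree less than $2M$ on each cell. Applying $\sP_s$ at each node gives a projection $\sP$ that is orthogonal for $\ip\cdot\cdot_N$.

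\paragraph{The statistic.} Let $\mu^N_t=N^{-1}\sum_i\delta_{X^i_t}$ and $\wh\bc_t(x)=\bc(x,\mu^N_t)$. Let $\wh\lambda$ be the minimiser of $\|Y-\lambda^\top\wh\bc\|_N$ of least norm. We define
\begin{equation}\label{stat}
R=Y-\wh\lambda^\top\wh\bc,\qquad \bar R=\bar Y-\wh\lambda^\top\wh\bc,\qquad \wh L:=\ip{\sP R}{\sP\bar R}_N .
\end{equation}

\section{Main results}\label{sec:main}

From now on $1\le m\le M$. Note that $\wh L$ does not depend on $m$. We use the rates
\[
\rho=N^{-1/2}+\Delta_n^m,\qquad
\beta_n=\begin{cases}\Delta_n^2\log n,&m=1,\\ \Delta_n^m,&m\ge2.\end{cases}
\]
The influence of particle $i$ on the fitted volatility, through the empirical measure, is the centred random function
\begin{equation}\label{zeta}
\zeta^i_t(x)=2\sum_{k=1}^d\lambda_{*,k}\,a_k(x,\mu_t)\,(\delta_{X^i_t}-\mu_t)\big(\partial_\mu a_k(x,\cdot,\mu_t)\big).
\end{equation}
Let $\G$ be a centred Gaussian element of $\mathbb H$ with the covariance of $\zeta^1$, and set
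\begin{equation}\label{tau}
Z^i=\int_0^Tr_t^2(X^i_t)\,dt-2\ip r{\zeta^i},\qquad \tau^2=\mathrm{Var}(Z^1).
\end{equation}

\begin{theorem}\label{T1}
Uniformly over $\cM_m$, it holds that $\wh L-L=O_\P(N^{-1/2}+\beta_n)$. If $N\beta_n^2\to0$, then for every fixed model in $\cM_m$,
\[
\sqrt N(\wh L-L)=\frac1{\sqrt N}\sum_{i=1}^N(Z^i-L)+o_\P(1)\xrightarrow{\ d\ }\mathcal N(0,\tau^2).
\]
In particular, under Assumptions \ref{A1}--\ref{A3} alone this holds whenever $N\Delta_n^4\log^2n\to0$.
\end{theorem}

\begin{remark}[Degeneracy under the null]\label{R:deg}
When $N\Delta_n^2\to0$, the statistic $\wh S^N$ of \cite{HP} has the same expansion; we check this at the end of Section~\ref{sec:T1}. (In the term $Z_k^i$ of \cite[Theorem 4.2]{HP}, the factor $a^2$ should stand inside the expectations involving $\partial_\mu$.) Under $H_0$ we have $r=0$, hence $\tau^2=0$ and $\sqrt N\,\wh S^N\to0$ in probability. The level of the studentised test proposed in \cite{HP} therefore does not follow from the central limit theorem. \qed
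\end{remark}

The next result identifies the correct scale under the null hypothesis.

\begin{theorem}\label{T2}
Fix a model in $\cM_m$ with $L=0$, and let $N\Delta_n^{2m}\to0$. Then
\[
N\wh L\xrightarrow{\ d\ }\|\Pi\G\|^2\overset{d}{=}\sum_{j\ge1}\nu_j\,g_j^2,
\]
where the $g_j$ are independent standard normal variables and the $\nu_j$ are the eigenvalues of the covariance operator of $\Pi\zeta^1$.
\end{theorem}

The limit vanishes only if $\zeta^1$ lies almost surely in the span of $c_1,\dots,c_d$. For example, let $d=1$ and $c_1=f(\mu(\psi))$ with smooth $f,\psi$. Then $\zeta^1_t=\lambda_*f'(\mu_t(\psi))(\psi(X^1_t)-\mu_t(\psi))$, while $c_1$ is Lipschitz in $t$. Comparing quadratic variations shows that the limit is nondegenerate unless $f'(\mu_t(\psi))\psi'(X^1_t)$ vanishes identically.

We now turn to power. The next two theorems require no relation between $N$ and $n$.

\begin{theorem}\label{T3}
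Consider any sequence of models in $\cM_m$.
\begin{itemize}
\item[(i)] If $L=0$, then $\wh L=O_\P(\rho^2)$.
\item[(ii)] Suppose that $L/\rho^2\to\infty$, and that either $|r_t(x)|\le C(1+\sqrt L\,x^2)$ for all $t,x$, or $L\ge N^{-1+\varepsilon}$ for a fixed $\varepsilon\in(0,1)$. Then $\P(\wh L\ge\varepsilon_0L)\to1$ for a constant $\varepsilon_0>0$.
\end{itemize}
\end{theorem}

The first option in (ii) covers all uniformly bounded residuals. It also covers the local alternatives $a^2=\delta_N\tilde a^2+\sum_k\lambda_ka_k^2$ of \cite{HP}, with $\|\Pi\tilde a^2\|$ bounded away from zero. If $N\Delta_n^2\to0$, these are detected as soon as $\delta_N\gg N^{-1/2}$, whereas \cite{HP} takes $\delta_N=N^{-1/4}$.

\begin{theorem}\label{T4}
There is a null family with $d=1$ for which the following holds, provided that the constants defining the classes $\cM_m$ are large enough.
\begin{itemize}
\item[(i)] For some $\varepsilon_0>0$, with the infimum taken over all estimators,
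\[
\liminf_{N,n\to\infty}\ \inf_{\tilde L}\ \sup_{\cM_1}\ \P\big(|\tilde L-L|\ge\varepsilon_0(N^{-1/2}+\Delta_n^2)\big)\ge\frac14 .
\]
\item[(ii)] If $0<\delta=o(N^{-1/2}+\Delta_n^{m\vee2})$, then every sequence of tests satisfies
\[
\liminf_{N,n\to\infty}\Big(\sup_{\cM_m:\,L=0}\P(\text{reject})+\sup_{\cM_m:\,\sqrt L\ge\delta,\ |r|\le1}\P(\text{accept})\Big)\ge1 .
\]
\end{itemize}
The models used in the proof satisfy all assumptions of \cite{HP}.
\end{theorem}

\begin{remark}[Optimality]
For this family, the estimation rate of Theorem~\ref{T1} over $\cM_1$ is minimax up to the factor $\log n$ in its second term. For $m\ge2$, the minimax separation rate against bounded residuals is exactly $N^{-1/2}+\Delta_n^m$. For $m=1$ it is $N^{-1/2}$ whenever $N\Delta_n^2=O(1)$, which includes the whole regime of \cite{HP}. We do not decide whether the logarithm is needed, nor do we determine the separation rate for $m=1$ and $N\Delta_n^2\to\infty$. Special null families, such as those not depending on $\mu$, may allow faster rates. \qed
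\end{remark}

\subsection{Estimation of the asymptotic variance and the critical value}

Define $\wh\zeta^i$ by \eqref{zeta} with $(\wh\lambda,\mu^N_t)$ in place of $(\lambda_*,\mu_t)$. At the nodes it is computable, since the $a_k$ are known. Let $\wh\tau^2$ be the empirical variance of
\[
\wh Z^i=\sum_sw_sR^i_s\bar R^i_s-2\ip R{\wh\zeta^i}_N,\qquad i=1,\dots,N.
\]
For standard normal variables $g_i$, independent of each other and of the particles, put
\[
S^*=\min_{\theta\in\R^d}\Big\|N^{-1/2}\sum_{i=1}^Ng_i\wh\zeta^i-\theta^\top\wh\bc\Big\|_N^2 .
\]
For $\alpha\in(0,1)$, let $\wh z$ be the $(1-\alpha)$-quantile of $S^*$ given the data, and let $z$ be that of $\|\Pi\G\|^2$.

\begin{proposition}\label{P}
For every fixed model, $\wh\tau^2\to\tau^2$ and $\wh z\to z$ in probability as $N,n\to\infty$. Moreover, $\wh z=O_\P(1)$ uniformly over $\cM_1$.
\end{proposition}

When $\tau>0$, this gives confidence intervals for $L$ in the whole regime of Theorem~\ref{T1}. To test $H_0$, choose $\kappa\ge0$ and reject when
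\[
N\wh L>\max(\wh z,\kappa).
\]
Suppose that $N\Delta_n^{2m}\to0$. With $\kappa=0$, the asymptotic level is exactly $\alpha$ at every null model with $\Pi\G\not\equiv0$. With $\kappa>0$, it is at most $\alpha$ at every null model, degenerate or not, and it equals $\alpha$ if $z\ge\kappa$. In both cases the power tends to one along all alternatives in Theorem~\ref{T3}(ii), where now $\rho\sim N^{-1/2}$.

\section{Proofs}\label{sec:proofs}

We write $\Delta=\Delta_n$ and take $n$ large. All bounds are uniform over $\cM_m$ unless the model is said to be fixed. A generic particle $X$ is a Markov process with generator $\cL_tf=b_tf'+\frac12c_tf''$. We write $\E_{s,x}$ for expectation given $X_s=x$, and $\cK_{s,t}f(x)=\E_{s,x}f(X_t)$. In dimension one, It\^o's formula holds for functions with a locally Lipschitz derivative, and we use it in this form.

We begin with some elementary estimates. The variable $\sup_t|X_t|$ has moments of all orders. Under $\E_{s,x}$, the Burkholder--Davis--Gundy inequality gives
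\begin{equation}\label{mom}
\|X_t-x\|_{L^p}\le C\varpi(x)\sqrt{t-s},\qquad \|X_t-x-a_s(x)(W_t-W_s)\|_{L^p}\le C\varpi(x)(t-s).
\end{equation}
For $f\in\{a,a_1,\dots,a_d\}$, Assumption~\ref{A3} and Kantorovich duality give $|f(x,\nu)-f(x,\mu)|\le C\cW_1(\mu,\nu)$ and
\begin{equation}\label{lin}
\big|f(x,\nu)-f(x,\mu)-(\nu-\mu)(\partial_\mu f(x,\cdot,\mu))\big|\le C\cW_1^2(\mu,\nu).
\end{equation}
Applying It\^o's formula to $y\mapsto\partial_\mu f(x,y,\nu)$, and using Assumption~\ref{A2} for $b$, we obtain
\begin{equation}\label{time}
|f_t-f_s|\le C|t-s|,\qquad |b_t-b_s|\le C|t-s|^{1/2}.
\end{equation}
Now let $f$ be a polynomial of degree at most two in $c,c_1,\dots,c_d$ with bounded coefficients. There are functions $f^{[j]}_s\preceq1$ such that
\begin{equation}\label{taylor}
\cK_{s,t}f_t-f_s-\sum_{j=1}^{m-1}(t-s)^jf_s^{[j]}\preceq(t-s)^m .
\end{equation}
For $m=1$, use \eqref{time} and It\^o's formula for $f_s$. For $m\ge2$, iterate It\^o's formula $m$ times, with $f^{[j]}=(\partial_t+\cL_t)^jf/j!$. Thus on each block, $t\mapsto\mu_t(f_t)$ is within $C\Delta^m$ of a polynomial of degree less than $m$. Since the particles are independent, it follows that
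\begin{equation}\label{quad}
\E\ip fg_N=\ip fg+O(\Delta^m),\quad \ip fg_N=\ip fg+O_\P(\rho),\qquad f,g\in\{c,c_1,\dots,c_d,r\}.
\end{equation}

Next let $F_t,F^N_t$ be the distribution functions of $\mu_t,\mu^N_t$, and let $D_t=\cW_1(\mu^N_t,\mu_t)=\int|F^N_t-F_t|$. For $p\geq2$, the Minkowski and Marcinkiewicz--Zygmund inequalities give
\[
\|D_t\|_{L^p}\le CN^{-1/2}\int(F_t(1-F_t))^{1/p}\le CN^{-1/2}.
\]
Put $\eta=\wh\bc-\bc$ and $\G_N=N^{-1/2}\sum_i\zeta^i$. By \eqref{lin}, we have $|\eta_t|\le C\varpi(D_t+D_t^2)$ and $|\lambda_*^\top\eta_t-N^{-1/2}\G_{N,t}|\le C\varpi D_t^2$. Hence
\begin{equation}\label{eta}
\E\|\varpi^q\eta\|_N^2\le C/N,\qquad \|\lambda_*^\top\eta-N^{-1/2}\G_N\|_N=O_\P(1/N).
\end{equation}

Finally, we split the local estimates into signal, bias and noise:
\[
Y^i_s=(c_s+e_s)(X^i_s)+\xi^i_s,\qquad \bar Y^i_s=(c_s+\bar e_s)(X^i_s)+\bar\xi^i_s,
\]
where $e_s(x)=\E_{s,x}Y_s-c_s(x)$ and $\bar e_s(x)=\E_{s,x}\bar Y_s-c_s(x)$. Given $\F_s$, the pairs $(\xi^i_s,\bar\xi^i_s)$, $i\le N$, are independent and centred. They are measurable with respect to $\F_{s'}$ for every later node $s'$.

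\begin{lemma}\label{L:local}
Uniformly in $s$, we have $|e_s|+|\bar e_s|\preceq\Delta^m$, $\ \E_{s,x}[\xi_s^4+\bar\xi_s^4]\preceq1$ and $\E_{s,x}[\xi_s\bar\xi_s]\preceq\Delta$.
\end{lemma}

\begin{proof}
By It\^o's formula,
\begin{equation}\label{ito2}
\E_{s,x}(X_t-x)^2=\int_s^t\E_{s,x}\big[c_v(X_v)+2(X_v-x)b_v(X_v)\big]\,dv .
\end{equation}
Up to an error $\preceq(v-s)^m$, the integrand is a polynomial in $v-s$ of degree less than $m$ with constant term $c_s(x)$. For $m\ge2$ this is proved like \eqref{taylor}. For $m=1$ it follows from \eqref{taylor} and
\[
|\E_{s,x}[(X_v-x)b_v(X_v)]|\le|b_v(x)\E_{s,x}(X_v-x)|+C\E_{s,x}(X_v-x)^2\preceq v-s.
\]
Now \eqref{rich} gives $e_s\preceq\Delta^m$. Conditioning at the times $s+lM\Delta$ and using \eqref{taylor} and \eqref{rich} gives $\bar e_s\preceq\Delta^m$. The moment bound follows from \eqref{mom}.

Let $u=s+M\Delta$, so that $Y_s$ is $\F_u$-measurable. Up to errors whose $L^2$-norms are $\preceq\Delta$,
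\[
\E[\bar Y_s\mid\F_u]\approx c_u(X_u)\approx c_s(x)+c_s'(x)a_s(x)(W_u-W_s).
\]
By \eqref{mom}, $Y_s$ differs from an even functional of $(W_t-W_s)_{t\ge s}$ by a variable whose $L^2$-norm is $\preceq\sqrt\Delta$. An even functional is uncorrelated with $W_u-W_s$. The covariance of $Y_s$ and $\bar Y_s$ is therefore $\preceq\Delta$.
\end{proof}

\begin{lemma}\label{L:noise}
(i) If each $U^i_s$ is $\F_s$-measurable, then
\[
\E\ip U\xi_N^2+\E\ip{\sP U}\xi_N^2\le C\Delta N^{-1}\E\|\varpi^qU\|_N^2,
\]
and the same holds for $\bar\xi$. (ii) We have $\ip\xi{\sP\bar\xi}_N=o_\P(\rho^2)$.
\end{lemma}

\begin{proof}
(i) The summands are orthogonal and $w_s\le C\Delta$, so Lemma~\ref{L:local} bounds the first term. The matrix $\sP_s$ is $\F_s$-measurable and acts cell by cell, and $\varpi$ varies by at most a factor $2$ within a cell. Hence $\|\varpi^q\sP U\|_N\le C\|\varpi^qU\|_N$, which bounds the second term.

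(ii) Put $\Xi_s=\sum_{i,j}\sP_{s,ij}\xi^i_s\bar\xi^j_s$ and $\varpi^*_s=\max_i\varpi(X^i_s)$. Counting occupied cells gives
\[
\sum_{i,j}\sP_{s,ij}^2=\sum_i\sP_{s,ii}=\operatorname{rank}\sP_s\le C\varpi_s^*\Delta^{-1/2}.
\]
Conditional independence and Lemma~\ref{L:local} then yield
\[
|\E[\Xi_s\mid\F_s]|\le C(\varpi^*_s)^q\Delta^{1/2},\qquad \mathrm{Var}(\Xi_s\mid\F_s)\le C(\varpi^*_s)^q\Delta^{-1/2}.
\]
Since all moments are finite, $\E(\varpi_s^*)^q\le C_\varepsilon N^\varepsilon$ for every $\varepsilon>0$. The variables $\Xi_s-\E[\Xi_s\mid\F_s]$ are martingale differences. Therefore $N^{-1}\sum_sw_s\Xi_s=O_\P(N^{-1+\varepsilon}\Delta^{1/4})$. For $\varepsilon=1/(16M)$,
\[
N^{-1+\varepsilon}\Delta^{1/4}=\Delta^{1/8}(N^{-1})^{1-\varepsilon}(\Delta^{2M})^\varepsilon\le\Delta^{1/8}\rho^2 .\qedhere
\]
\end{proof}

The following expansion underlies Theorems \ref{T1}, \ref{T2} and \ref{T3}. Set
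\[
V=-(\wh\lambda-\lambda_*)^\top\bc-\wh\lambda^\top\eta,\qquad L_n=\E\|r\|_N^2=\sum_sw_s\mu_s(r_s^2).
\]
Then $R=r+V+e+\xi$ and $\bar R=r+V+\bar e+\bar\xi$.

\begin{lemma}\label{L:exp}
We have $|\wh\lambda-\lambda_*|+\|V\|_N=O_\P(\rho)$, and
\begin{align}
\wh L&=\ip{\sP(r+V+e)}{\sP(r+V+\bar e)}_N+O_\P\big(\Delta^{1/4}\sqrt{L_n/N}\big)+o_\P(\rho^2)\label{exp1}\\
&=\|r\|_N^2+\ip r{2V+e+\bar e}_N+O_\P\big(\Delta^{1/4}\sqrt{L_n/N}+\rho^2\big).\label{exp2}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{quad}, \eqref{eta} and the last two lemmas, the empirical Gram matrix of $\wh\bc$ is $\Lambda+O_\P(\rho)$, and $\ip Y{\wh\bc}_N=\ip c\bc+O_\P(\rho)$. The first claim follows.

Expand \eqref{stat}. The term with two noise factors is $o_\P(\rho^2)$ by Lemma~\ref{L:noise}(ii). In the terms with one noise factor, take $\wh\lambda-\lambda_*$ and $\wh\lambda$ outside the scalar product and apply Lemma~\ref{L:noise}(i). Those involving $V$, $e$ or $\bar e$ are $O_\P(\rho\sqrt{\Delta/N})=o_\P(\rho^2)$. For those involving $r$, split according to whether $\varpi^{2q}\le\Delta^{-1/2}$. Markov's inequality gives $\E\|\varpi^qr\|_N^2\le\Delta^{-1/2}L_n+C\Delta^{2M}$, and \eqref{exp1} follows.

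Taylor's formula on each cell gives $\|r-\sP r\|_N=O_\P(\Delta^m)$. Removing $\sP$ from \eqref{exp1} thus costs $O_\P(\rho^2)$, which proves \eqref{exp2}.
\end{proof}

Our last preliminary result compares the two scalar products. Let $\G_N^*=N^{-1/2}\sum_ig_i\zeta^i$.

\begin{lemma}\label{L:transfer}
Fix the model. For $F,\tilde F\in\{c,c_1,\dots,c_d,\G_N,\G^*_N\}$,
\[
\ip F{\tilde F}_N-\ip F{\tilde F}=o_\P(1),\qquad \|F-\sP F\|_N=o_\P(1).
\]
\end{lemma}

\begin{proof}
For $J\in\mathbb N$, choose finitely many points $y\in[0,T]\times\R$ and continuous functions $\chi_y\ge0$, supported within distance $1/J$ of $y$, whose sum is at most $1$ and equals $1$ on $[0,T]\times[-J,J]$. Put $\pi_JF=\sum_yF(y)\chi_y$. Both claims hold for the $\chi_y$, by the law of large numbers and uniform continuity. Since $F(y)=O_\P(1)$, they also hold for $\pi_JF$ and $\pi_J\tilde F$.

It remains to show that $\E\|F-\pi_JF\|^2+\E\|F-\pi_JF\|_N^2$ is small for large $J$ and $N$. The function $\zeta^1$ is continuous, and $|\zeta^1_t(x)|\le C\varpi(x)\sup_u\varpi(X^1_u)$. By dominated convergence,
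\[
\varepsilon_J:=\E\sup_t(\zeta^1-\pi_J\zeta^1)_t^2(X^2_t)\to0 .
\]
Evaluate $F-\pi_JF$ at $(s,X^j_s)$, for $F=\G_N$ or $\G_N^*$. Given $X^j$, the summands with $i\ne j$ are independent and centred. The summand with $i=j$ has second moment $O(1/N)$. The sum of the two expectations is thus at most $C(\varepsilon_J+1/N)$. For deterministic $F$, dominated convergence applies directly.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{sec:T1}

The main step is the bias estimate
\begin{equation}\label{bias}
\sum_sw_s\,\mu_s\big(r_s(r_s+e_s+\bar e_s)\big)=L+O(\beta_n).
\end{equation}
For $m\ge2$ it follows from \eqref{quad} and Lemma~\ref{L:local}. For $m=1$ these give only $O(\Delta)$, and we need two further lemmas. The first collects standard consequences of ellipticity. Let $(Q^t_v)_{v\ge0}$ be the semigroup of the time-homogeneous diffusion with generator $\cL_t$, for frozen $t$.

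\begin{lemma}\label{L:smooth}
\begin{itemize}
\item[(i)] Let $g\preceq1$ be continuous and $0<v\le T$. Then $Q^t_vg\in C^2$, $(Q^t_vg)^{(j)}\preceq v^{-j/2}$ for $j=0,1,2$, and $\partial_vQ^t_vg=\cL_tQ^t_vg$. The last expression equals $Q^t_v\cL_tg$ if $g\in C^2$ has derivatives of polynomial growth.
\item[(ii)] For $t>0$ there is a variable $H_t$ with $\|H_t\|_{L^p}\le Ct^{-1/2}$ such that $\mu_t(f')=\E[f(X_t)H_t]$ for all $f\in C^1$ with $f'$ of polynomial growth.
\item[(iii)] For $0<s\le t$ we have $\cW_2(\mu_s,\mu_t)\le C(t-s)/\sqrt s$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\mathsf X$ be the frozen diffusion started at $x$, and let $\mathsf J=\partial_x\mathsf X$. The first two derivatives of the coefficients are bounded, so all moments of $\mathsf J$ and $\partial_x\mathsf J$ are bounded uniformly in $x$. The Bismut--Elworthy--Li formula \cite{EL} reads
\[
(Q^t_vg)'(x)=\E\Big[g(\mathsf X_v)\,\frac1v\int_0^v\frac{\mathsf J_u}{a_t(\mathsf X_u)}\,dW_u\Big].
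\]
It extends from smooth $g$ to continuous $g\preceq1$ by approximation. The weight multiplying $g$ and its $x$-derivative are $O(v^{-1/2})$ in every $L^p$. This gives the case $j=1$. For $j=2$, use the formula with $(v/2,Q^t_{v/2}g)$ in place of $(v,g)$ and differentiate under the expectation. The remaining claims are Kolmogorov's equations for $C^2$ data of polynomial growth \cite[Chapter 5]{Fr}.

(ii) We use Malliavin integration by parts \cite[Sections 1.3 and 2.2]{Nu}, conditionally on $X_0$. Put
\[
J_t=\exp\Big(\int_0^ta_v'(X_v)\,dW_v+\int_0^t\big(b_v'-\tfrac12(a_v')^2\big)(X_v)\,dv\Big),\qquad h_u=\frac{J_u}{t\,a_u(X_u)}.
\]
The Malliavin derivative of $X_t$ is $\mathsf D_uX_t=a_u(X_u)J_t/J_u$, so $\int_0^t\mathsf D_uX_t\,h_u\,du=J_t$. The identity therefore holds with the Skorokhod integral of $h/J_t$ over $[0,t]$, which is
\[
H_t=J_t^{-1}\Big(\int_0^th_u\,dW_u+\int_0^th_u\,\mathsf D_u\log J_t\,du\Big).
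\]
Since $a',b',a'',b''$ are bounded, $J_t^{\pm1}$ and $\mathsf D_u\log J_t$ have bounded moments of all orders. The bound on $H_t$ follows.

(iii) For $\phi\in C_c^\infty$, part (ii) gives $\mu_t(\cL_t\phi)=\mu_t(\mathsf v_t\phi')$, where
\[
\mathsf v_t(x)=b_t(x)-\tfrac12c_t'(x)+\tfrac12c_t(x)\E[H_t\mid X_t=x],\qquad \|\mathsf v_t\|_{L^2(\mu_t)}\le Ct^{-1/2}.
\]
Thus $\partial_t\mu_t+\partial_x(\mathsf v_t\mu_t)=0$. By \cite[Theorem 8.3.1]{AGS}, a weakly continuous solution of this equation satisfies $\cW_2(\mu_s,\mu_t)\le\int_s^t\|\mathsf v_u\|_{L^2(\mu_u)}du$.
\end{proof}

The point of the second lemma is that $g$ needs no regularity.

\begin{lemma}\label{L:weak}
Let $\Delta\le s\le u\le t\le (s+2K_0\Delta)\wedge T$ and $\omega_s=\Delta(s^{-1}+\log n)$. Let $\varphi\in C^2$ with $\varphi,\varphi',\varphi''\preceq1$, and let $g\preceq1$ be a Borel function. Then
\begin{align}
\E[\varphi(X_s)g(X_t)]&=\mu_s(\varphi g)+O(\omega_s),\label{w1}\\
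\E[\varphi(X_s)(X_t-X_u)g(X_t)]&=O(\omega_s).\label{w2}
\end{align}
\end{lemma}

\begin{proof}
We freeze the coefficients in time, as in the parametrix method. For continuous $G$ of polynomial growth and any $0\le t_0<t_1\le T$, It\^o's formula gives
\begin{equation}\label{duh}
\cK_{t_0,t_1}G-Q^{t_1}_{t_1-t_0}G=\int_0^{t_1-t_0}\cK_{t_0,t_1-v}(\cL_{t_1-v}-\cL_{t_1})Q^{t_1}_vG\,dv .
\end{equation}
By \eqref{time}, the first- and second-order coefficients of $\cL_{t_1-v}-\cL_{t_1}$ are $\preceq\sqrt v$ and $\preceq v$. These factors cancel the singularities in Lemma~\ref{L:smooth}(i). Hence, if $Q^{t_1}_{v/2}G\preceq\delta(v)$, the integrand in \eqref{duh} is $\preceq\delta(v)$ as well.

Claim \eqref{w1} bounds a weighted total variation norm of a signed measure, so it suffices to treat $g\in C_c^\infty$ with $|g|\le\varpi^q$. Put $f=\int_0^{t-s}Q^t_vg\,dv$. Then $f\preceq\Delta$, $f'\preceq\sqrt\Delta$ and $\cL_tf=Q^t_{t-s}g-g\preceq1$. By ellipticity, $f''\preceq1$. By \eqref{duh}, \eqref{time} and the product rule, the following functions agree up to errors $\preceq\Delta$:
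\[
\varphi(\cK_{s,t}g-g),\qquad \varphi\,\cL_tf,\qquad \varphi\,\cL_sf,\qquad \cL_s(\varphi f)-(c_s\varphi'f)' .
\]
Lemma~\ref{L:smooth}(ii) gives $\mu_s((c_s\varphi'f)')=O(\Delta/\sqrt s)=O(\omega_s)$. For $G=\cL_s(\varphi f)$ we have $G\preceq1$, and also $Q^s_vG=\cL_sQ^s_v(\varphi f)\preceq\Delta/v$. Applying \eqref{duh} on $[0,s]$, we obtain
\[
|\mu_s(G)|=|\mu_0(\cK_{0,s}G)|\le C\frac\Delta s+C\int_0^s\min(1,\Delta/v)\,dv\le C\omega_s .
\]
This proves \eqref{w1}.

For \eqref{w2}, write $x$ also for the identity function. By \eqref{w1}, $\E[\varphi(X_s)X_tg(X_t)]=\mu_s(x\varphi g)+O(\omega_s)$. Put $\tilde g=\cK_{u,t}g\preceq1$. The Markov property and three more applications of \eqref{w1} give
\begin{align*}
\E[\varphi(X_s)X_ug(X_t)]&=\mu_s(x\varphi\tilde g)+O(\omega_s)=\E[X_s\varphi(X_s)\tilde g(X_u)]+O(\omega_s)\\
&=\E[X_s\varphi(X_s)g(X_t)]+O(\omega_s)=\mu_s(x\varphi g)+O(\omega_s).\qedhere
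\end{align*}
\end{proof}

\noindent\textit{Proof of \eqref{bias} for $m=1$.} Let $s,u,t,\varphi$ be as in Lemma~\ref{L:weak}. By Lemma~\ref{L:smooth}(iii),
\begin{equation}\label{btime}
|b_t-b_s|\le C\Delta/\sqrt s\le C\omega_s,\qquad \cW_1^2(\mu_s,\mu_t)\le C\Delta\omega_s .
\end{equation}
Let $\phi$ be twice differentiable with $\phi',\phi''\preceq1$. For $v\in[s,t]$ we have $\cL_v\phi-\cL_s\phi\preceq\omega_s$. It\^o's formula and \eqref{w1} therefore give
\begin{equation}\label{w3}
\E[\varphi(X_s)\phi(X_t)]=\mu_s(\varphi\phi)+(t-s)\mu_s(\varphi\cL_s\phi)+O(\Delta\omega_s).
\end{equation}
Take $\varphi=1$ and $\phi=\partial_\mu a(x,\cdot,\mu_s)$. With \eqref{lin} and \eqref{btime}, this yields $a_t=a_s+(t-s)\dot a_s+O(\Delta\omega_s)$ uniformly in $x$, for a bounded Borel function $\dot a_s$. The same holds for each $a_k$. Hence for $f\in\{c,r^2\}$ there is $\dot f_s\preceq1$ with $f_t-f_s-(t-s)\dot f_s\preceq\Delta\omega_s$. Applying \eqref{w3} to $f_s$ and \eqref{w1} to $\dot f_s$, we get
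\begin{equation}\label{w4}
\E[\varphi(X_s)f_t(X_t)]=\mu_s(\varphi f_s)+(t-s)\,\mu_s\big(\varphi(\dot f_s+\cL_sf_s)\big)+O(\Delta\omega_s).
\end{equation}

Next apply It\^o's formula to $v\mapsto(X_v-X_u)b_t(X_v)$, with $t$ fixed. By \eqref{w1} and \eqref{w2},
\begin{align*}
\E[\varphi(X_s)(X_t-X_u)b_t(X_t)]
&=\int_u^t\E\big[\varphi(X_s)\{(b_vb_t+c_vb_t')(X_v)+(X_v-X_u)\cL_vb_t(X_v)\}\big]dv\\
&=\int_u^t\mu_s\big(\varphi(b_vb_t+c_vb_t')\big)\,dv+O(\Delta\omega_s).
\end{align*}
By Lemma~\ref{L:smooth}(ii) and \eqref{btime},
\[
\mu_s\big(\varphi c_s(b_t-b_s)'\big)=\E\big[(\varphi c_s(b_t-b_s))(X_s)H_s\big]-\mu_s\big((\varphi c_s)'(b_t-b_s)\big)=O(\Delta/s).
\]
Setting $B_s=\mu_s(\varphi(b_s^2+c_sb_s'))$, we conclude that
\begin{equation}\label{w5}
\E[\varphi(X_s)(X_t-X_u)b_t(X_t)]=(t-u)B_s+O(\Delta\omega_s).
\end{equation}
Put $A_s=\mu_s(\varphi(\dot c_s+\cL_sc_s))$. Inserting \eqref{w4} and \eqref{w5} into \eqref{ito2}, started at time $u<t$, gives
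\[
\frac{\E[\varphi(X_s)(X_t-X_u)^2]}{t-u}=\mu_s(\varphi c_s)+\Big(\frac{u+t}2-s\Big)A_s+(t-u)B_s+O(\Delta\omega_s).
\]
Take $\varphi=r_s$, $u=s+l'M\Delta$ and $t=u+l\Delta$, with $0\le l'\le M$ and $1\le l\le M$. The two middle terms are linear in $(l,l')$, so \eqref{rich} removes them. Hence $\mu_s(r_se_s)$ and $\mu_s(r_s\bar e_s)$ are $O(\Delta\omega_s)$ at each node $s>0$. At $s=0$ they are $O(\Delta)$ by Lemma~\ref{L:local}.

Finally, use \eqref{w4} with $\varphi=1$ and $f=r^2$. On a block starting at $s>0$, the function $t\mapsto\mu_t(r_t^2)$ is affine up to $O(\Delta\omega_s)$, so the quadrature error on this block is $O(\Delta^2\omega_s)$. On the first block it is $O(\Delta^2)$ by \eqref{taylor}. The total error in \eqref{bias} is at most
\[
C\Delta^2+C\Delta^2\sum_{j=1}^n\omega_{j\Delta}\le C\Delta^2\log n .
\]

\medskip\noindent\textit{Conclusion of the proof.} Since $\ip r\bc=0$, \eqref{quad} gives $\ip r\bc_N=O_\P(\rho)$. Together with \eqref{eta}, this shows that $\ip rV_N=-N^{-1/2}\ip r{\G_N}_N+O_\P(\rho^2)$. By \eqref{exp2},
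\[
\wh L=\ip r{r+e+\bar e}_N-2N^{-1/2}\ip r{\G_N}_N+O_\P(\Delta^{2m})+o_\P(N^{-1/2}).
\]
The first term is an average of $N$ independent variables with bounded variance. By \eqref{bias}, their mean is $L+O(\beta_n)$. Also $\|\G_N\|_N=O_\P(1)$ by \eqref{eta}. This proves the uniform rate.

For a fixed model, these variables converge in $L^2$ to $\int_0^Tr_t^2(X^i_t)dt$, by continuity of the paths. Moreover, $\ip r{\G_N}_N=\ip r{\G_N}+o_\P(1)$ by Lemma~\ref{L:transfer}. This gives the stated expansion, and the central limit theorem applies. \qed

\medskip\noindent\textit{Verification of Remark \ref{R:deg}.} Use all grid points before $T$ as nodes, with weights $\Delta$, and let $y^i_s=(X^i_{s+\Delta}-X^i_s)^2/\Delta$. Up to the indexing of the grid, the statistic of \cite{HP} is
\[
\wh S^N=\tfrac13\|y\|_N^2-\ip y{\wh\bc}_N^\top\wh\Lambda^{-1}\ip y{\wh\bc}_N,
\]
where $\wh\Lambda$ is the empirical Gram matrix of $\wh\bc$. It\^o's and Taylor's formulas give, in turn, $\E_{s,x}y_s-c_s\preceq\Delta$, $\E_{s,x}(X_t-x)^3\preceq(t-s)^2$ and $\E_{s,x}y_s^2-3c_s^2\preceq\Delta$. The martingale bound in Lemma~\ref{L:noise}(i) then yields
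\[
\wh S^N=\min_\lambda\|c-\lambda^\top\wh\bc\|_N^2+O_\P(\Delta+\sqrt{\Delta/N}).
\]
As above, the minimum is $\|r\|_N^2-2N^{-1/2}\ip r{\G_N}_N+O_\P(N^{-1}+\Delta^2)$, and $\E\|r\|_N^2=L+O(\Delta)$. The expansion follows when $N\Delta^2\to0$. \qed

\subsection{Proof of Theorem \ref{T2}}

The function $t\mapsto\mu_t(r_t^2)$ is continuous, so under $H_0$ it vanishes identically. Thus $L_n=0$ and the array $r$ is zero almost surely. Since $\sqrt N\Delta^m\to0$, \eqref{exp1} gives $N\wh L=\|\sP\sqrt NV\|_N^2+o_\P(1)$. Put
\[
U_N=\G_N+\sqrt N(\wh\lambda-\lambda_*)^\top\bc .
\]
Here $\sqrt N(\wh\lambda-\lambda_*)=O_\P(1)$, and $\|\sqrt NV+U_N\|_N=o_\P(1)$ by \eqref{eta}. Lemma~\ref{L:transfer} therefore gives $N\wh L=\|U_N\|^2+o_\P(1)$.

The normal equations for $\wh\lambda$ read $\ip{V+e+\xi}{\wh\bc}_N=0$. By Lemmas \ref{L:local}, \ref{L:noise}(i) and \ref{L:transfer}, they imply $\ip{U_N}\bc=o_\P(1)$. Since $\Pi U_N=\Pi\G_N$, we obtain
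\[
N\wh L=\|\Pi\G_N\|^2+o_\P(1).
\]
The $\zeta^i$ are i.i.d.\ and centred, with $\E\|\zeta^1\|^2<\infty$. The central limit theorem in the separable Hilbert space $\mathbb H$ completes the proof. \qed

\subsection{Proof of Theorem \ref{T3}}

Part (i) follows from \eqref{exp2}. For (ii), the bound $L-L_n=O(\Delta^m)$ is too weak. We show instead that
\begin{equation}\label{sampling}
L\le C(L_n+\Delta^{2m}).
\end{equation}
Fix a block $[u,u+K\Delta]$ and condition on $X_u=x$, where $|x|\le\Delta^{-1/4}$. By \eqref{mom} and ellipticity, the process
\[
\mathsf B_v=\frac{X_{u+v\Delta}-x}{a_u(x)\sqrt\Delta},\qquad 0\le v\le K,
\]
is within $C\Delta^{1/4}$ of a standard Brownian motion in each $L^p$, uniformly in $v$. Let $\mathcal T$ be the span of the monomials $v^iy^j$ with $2i+j<2m$. Taylor's formula, together with \eqref{time} if $m=1$, gives a polynomial $p\in\mathcal T$, depending on $u$, $x$ and $\Delta$, such that
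\[
\|r_{u+v\Delta}(X_{u+v\Delta})-p(v,\mathsf B_v)\|_{L^2}\preceq\Delta^m .
\]
Consider the quadratic forms on $\mathcal T$ given by
\[
p\mapsto\int_0^K\E\,p(v,\mathsf B_v)^2\,dv,\qquad p\mapsto\sum_{j\in\mathcal J_K}\E\,p(j,\mathsf B_j)^2 .
\]
Their matrices converge, uniformly in $u$ and $x$, to those for Brownian motion. The limit of the second form is positive definite. Indeed, if it vanishes at $p$, then $p(j,\cdot)=0$ for at least $M$ positive values of $j$, while $p$ has degree less than $m\le M$ in $v$. For large $n$, the first form is therefore at most $C$ times the second. Since $w_s\asymp\Delta$,
\[
\int_u^{u+K\Delta}\E_{u,x}r_t^2(X_t)\,dt\le C\sum_{s\text{ in the block}}w_s\,\E_{u,x}r_s^2(X_s)+C\Delta^{2m+1}\varpi(x)^q .
\]
Integrate against $\mu_u$. By the moment bounds, the region $|x|>\Delta^{-1/4}$ contributes $O(\Delta^{2m+1})$ to the left side. Summing over the blocks proves \eqref{sampling}.

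Under the hypotheses of (ii), we thus have $L_n\ge L/C$ eventually, and $L_n/\rho^2\to\infty$. By \eqref{exp2} and the Cauchy--Schwarz inequality,
\[
\wh L=\|r\|_N^2+O_\P(\rho\sqrt{L_n}+\rho^2)=\|r\|_N^2+o_\P(L_n).
\]
Moreover, $\mathrm{Var}\|r\|_N^2\le TN^{-1}\sum_sw_s\mu_s(r_s^4)$. Under the first option, $r^4\le Cr^2+CL^2x^8$, so the variance is at most $CL_n/N=o(L_n^2)$. Under the second, H\"older's inequality bounds it by $CL_n^{1-\varepsilon}/N\le CN^{-\varepsilon^2}L_n^2$. In both cases $\wh L/L_n\to1$ in probability. \qed

\subsection{Proof of Theorem \ref{T4}}

Choose $\Theta\in C_c^\infty(\R^2;[-2,2])$ with $\Theta(\varrho\cos\theta,\varrho\sin\theta)=\theta$ for $|\theta|\le3/2$ and $e^{-(1+6T)/2}\le\varrho\le1$. Put $\vartheta(\mu)=\Theta(\mu(\cos),\mu(\sin))$. Then $\vartheta(\mu)$ is the mean of $\mu$ whenever $\mu$ is Gaussian with mean in $[-3/2,3/2]$ and variance at most $1+6T$. We take
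\[
d=1,\qquad c_1(x,\mu)=3+\vartheta(\mu).
\]
All coefficients below have the form $f(\vartheta(\mu))$, with $f,f',f''$ uniformly bounded on $[-2,2]$. Their functional derivatives are $f'(\vartheta)(\partial_1\Theta\cos y+\partial_2\Theta\sin y)$, which are jointly Lipschitz. Also $1/2\le c\le6$, and all laws $\mu_t$ are Gaussian. Assumptions \ref{A1}--\ref{A3} and those of \cite{HP} thus hold with common constants.

\medskip\noindent(i) Let $c=1$. If the mean of $\mu_t$ is $\theta(t)\in[-3/2,3/2]$, then
\[
L=\Phi(\theta):=T-\frac{\big(\int_0^T(3+\theta)\,dt\big)^2}{\int_0^T(3+\theta)^2\,dt}.
\]
For $b=1/T$ and $\mu_0=\mathcal N(\varepsilon,1)$, the mean is $\theta_\varepsilon(t)=\varepsilon+t/T$. The function $\varepsilon\mapsto\Phi(\theta_\varepsilon)=T/(1+12(7/2+\varepsilon)^2)$ has a nonzero derivative at $0$. Hence the models with $\varepsilon=0$ and $\varepsilon=N^{-1/2}$ have values of $L$ that differ by order $N^{-1/2}$. Only their initial laws differ, so by Pinsker's inequality the laws of the data are within total variation distance $1/2$.

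Next put $\theta(t)=t/T+n^{-2}(1-\cos(2\pi nt/T))$. For $n\ge13$ we have $\theta'\ge1/(2T)$, and $\theta''$ is bounded uniformly in $n$. Take $\mu_0=\mathcal N(0,1)$ and $b=(\theta'\circ\theta^{-1})(\vartheta(\mu))$. This drift is the one exception to the bound on $f''$ above: it is bounded and Lipschitz uniformly in $n$, which is all that the assumptions require of it. The solution is $X_t=X_0+\theta(t)+W_t$. Since $\theta=\theta_0$ on the grid, the data have exactly the same law as in the model with $\varepsilon=0$. On the other hand, $\cos(2\pi nt/T)$ is orthogonal to $1$ and $t$ on $[0,T]$, so
\[
\Phi(\theta)=\Phi(\theta_{n^{-2}})+O(n^{-4}).
\]
The two values of $L$ thus differ by order $n^{-2}$. Le Cam's two-point argument, applied to the pair with the larger gap, proves (i).

\medskip\noindent(ii) Let $\bar m=m\vee2$, and let $\kappa\to0$ so slowly that $\delta=o(\kappa(N^{-1/2}+n^{-\bar m}))$. Take $b=1/T$ throughout. The null model is $c=c_1$ with $\mu_0=\mathcal N(0,1)$, so that $c_t=3+t/T$.

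The first alternative is $c=c_1-\varepsilon$ with $\mu_0=\mathcal N(\varepsilon,1)$ and $\varepsilon=\kappa N^{-1/2}$. Again $c_t=3+t/T$, so the transition laws are those of the null model. The total variation distance is therefore at most $\kappa/2$. Here $L=\varepsilon^2\Phi(\theta_\varepsilon)\asymp\kappa^2/N$.

The second alternative is $c=c_1+\kappa n^{-\bar m}\sin(2\pi n\vartheta)$ with $\mu_0=\mathcal N(0,1)$. Its second derivative in $\vartheta$ is bounded because $\bar m\ge2$. Since $\vartheta(\mu_t)=t/T$, the perturbation integrates to zero between consecutive observations. The data thus have the same law as under the null model. Here $L=\kappa^2n^{-2\bar m}(T/2+o(1))$.

All three models satisfy Assumption~\ref{A4} uniformly, and $\sup|r|\to0$. Eventually at least one of the alternatives has $\sqrt L\ge\delta$. The sum of the two error probabilities is then at least $1-\kappa/2$. \qed

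\subsection{Proof of Proposition \ref{P}}

We use the preceding bounds with $m=1$. By Assumption~\ref{A3}, replacing $\mu_s$ by $\mu^N_s$ in \eqref{zeta} changes $\zeta^i_s(x)$ by at most
\begin{equation}\label{zerr}
C\varpi(x)\varpi(X^i_s)(D_s+D_s^2).
\end{equation}
Together with Lemma~\ref{L:exp}, this gives $N^{-1}\sum_i\|\wh\zeta^i-\zeta^i\|_N^2=o_\P(1)$. By Markov's inequality,
\[
\wh z\le(\alpha N)^{-1}\sum_i\|\wh\zeta^i\|_N^2=O_\P(1).
\]

Now fix the model. Taking the expectation over the $g_i$ shows that $\|N^{-1/2}\sum_ig_i\wh\zeta^i-\G^*_N\|_N=o_\P(1)$. Hence $S^*=\|\Pi\G_N^*\|^2+o_\P(1)$ by \eqref{eta} and Lemma~\ref{L:transfer}. Given the particle paths, $\Pi\G^*_N$ is centred Gaussian with covariance $N^{-1}\sum_i\Pi\zeta^i\otimes\Pi\zeta^i$. By the strong law of large numbers, this operator converges in trace norm to the covariance of $\Pi\G$. The conditional law of $S^*$, which depends only on the data, thus converges weakly in probability to the law of $\|\Pi\G\|^2$. This law is either $\delta_0$ or has a continuous distribution function that is strictly increasing on $[0,\infty)$. In both cases $\wh z\to z$.

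For the variance, it suffices to show that $N^{-1}\sum_i(\wh Z^i-Z^i)^2=o_\P(1)$. Each $\wh Z^i$ is a quadratic polynomial in $\wh\lambda$ whose coefficients have bounded second moments, so we may replace $\wh\lambda$ by $\lambda_*$. By exchangeability, it then suffices to prove convergence in $L^2$ for $i=1$. The entries of $e$, $\bar e$, $\eta$ and the error \eqref{zerr} tend to zero in $L^4$, uniformly. Up to $o(1)$ in $L^2$, we are left with
\[
\sum_sw_s\big(r_s(X^1_s)+\xi^1_s\big)\big(r_s(X^1_s)+\bar\xi^1_s\big)-2\ip{r+\xi}{\zeta^1}_N .
\]
By Lemma~\ref{L:local} and orthogonality of martingale differences, the terms containing noise are $O(\sqrt\Delta)$ in $L^2$. The remaining terms converge in $L^2$ to $Z^1$, by continuity of the paths and the law of large numbers conditionally on $X^1$. \qed

\end{document}
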